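# Every Consistent Instance Set Is Fulfilled by a Network of at Most (1+o(1))2ⁿ/n Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning algorithm AA1 builds a network of two-input AND and OR nodes that fulfills any consistent set of Boolean instances. Instances may leave variables unspecified, so the network is evaluated in three-valued logic. This paper strengthens the convergence theorem by determining the worst-case number of nodes needed. A consistent instance set that covers $M$ of the $2^n$ possible inputs is shown to be fulfilled by a network of depth $O(n)$ with at most $M/n+o(2^n/n)$ nodes. In the worst case, $\lfloor M/n\rfloor$ nodes are necessary. In particular, every Boolean function has a hazard-free circuit with at most $(1+o(1))2^n/n$ gates, and the constant 1 is optimal. The best previous bound was $O(2^n/n)$. A learner that replaces AA1's growth procedure attains the size bound after every instance, with polynomial update time.

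## List of Symbols

| Symbol | Meaning |
|---|---|
| $\wedge$, $\vee$, $'$ | AND, OR, negation |
| ? | unspecified value |
| $n$, $m$ | numbers of variables and of instances |
| $P$, $N$ | points covered by positive and by negative instances |
| $M$ | total number of covered points |
| $\log$ | logarithm to base 2 |
| $\varepsilon_n$ | $(\log\log n)^2/\sqrt{\log n}$ |

## 1. Introduction

A learner that grows its own network raises two questions: whether the network comes to fit the training data, and how large it must become to do so. Giraud-Carrier and Martinez [2] answered the first question for AA1, an incremental algorithm for Adaptive Self-Organizing Concurrent Systems. Their main theorem states that AA1's network always fulfills the current consistent instance set. Counting the nodes created in their proof gives a bound of $O(m^2)$ after $m$ additions, and $m$ can be exponential in $n$. This paper addresses the second question.

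The difficulty comes from general rules, that is, instances that leave some variables unspecified. The network must give a definite answer on such an instance although some of its inputs carry the value ?. Computing the right Boolean function is not enough. For example, $(X\wedge Y)\vee(X'\wedge Y)$ computes $Y$, but it outputs ? when $Y=1$ and $X$ is unspecified. In switching theory this failure is called a *hazard*. Fulfilling all the valid rules of a function is the same as computing it without hazards.

When hazards are allowed, the worst-case size has long been known. Shannon's counting argument [13] and Lupanov's construction [8] give $(1+o(1))2^n/n$ gates. For partial functions defined on a constant fraction of the inputs, the factor $2^n$ is replaced by the size of the domain [11, 14]. These constructions cut the truth table into pieces, and they give no guarantee for a rule that extends over several pieces. Nor can hazards be cheaply removed from an arbitrary circuit, since Ikenmeyer et al. [4] proved that this can increase the size exponentially.

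Huffman [3] showed that hazard-free circuits always exist. Jukna [6] proved that $O(2^n/n)$ gates suffice, by combining a hazard-free expansion on one variable at a time with a shared table of small functions. This matches Lupanov's bound up to a constant factor. It is the bound reported in later work [5, 7] and, to our knowledge, the best available.

We remove the constant factor and make the bound depend on the number of covered points. Theorem 1 shows that every consistent instance set is fulfilled by a network with at most

$$\frac{M}{n}+O\!\left(\varepsilon_n\frac{2^n}{n}\right)$$

nodes, where $\varepsilon_n\to0$. This is asymptotically optimal in the worst case whenever $M/(\varepsilon_n2^n)\to\infty$, and in particular when a constant fraction of the inputs is covered. The case $M=2^n$ shows that Lupanov's theorem holds for hazard-free circuits. As a complement, we show that the worst-case size for $m$ instances is $\Theta(nm/\log m)$ when $n\le m\le2^{n/2}$.

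The proof sets aside a few short blocks of variables and divides the rules into two kinds. If a rule specifies a majority of every block, majority votes direct it to a single piece in each part of the table that it reaches. The pieces can then be joined at the optimal rate of one node each. The remaining rules leave most of some block unspecified. Their union is so constrained that it needs only $o(2^n/n)$ nodes. This division, and the grouping of the table that exploits it, are the new ingredients. The expansion into switches follows Jukna [6], and the packing of coded pieces follows Lupanov [8, 9].

Section 2 describes the model. Section 3 gives the construction and the learner. Section 4 proves the lower bounds. Section 5 discusses the scope of the results, and Section 6 is a summary.

## 2. Instances and Networks

A *point* is an element of $\{0,1\}^n$. A *cube* is a string in $\{0,1,?\}^n$, identified with the set of points that agree with its specified entries. Its *dimension* is its number of ?'s. An *instance* is a cube with a polarity, positive or negative. An instance set is *consistent* if the union $P$ of its positive cubes is disjoint from the union $N$ of its negative cubes. Equivalently, any two instances of opposite polarity give opposite values to some variable. We write $M=|P|+|N|$.

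A *network* is an acyclic arrangement of nodes with one output. As in [2], each node computes the AND or the OR of two possibly inverted inputs. With the values ordered as $0<{?}<1$, AND is the minimum and OR is the maximum. Inversion exchanges 0 and 1 and fixes ?. The *size* of a network is its number of nodes, and its *depth* is the largest number of nodes on a path. We allow the constants 0 and 1 as inputs. They can be eliminated at no cost unless the network's output is constant.

A network *fulfills* an instance set if it outputs 1 on each positive instance and 0 on each negative instance. It *separates* $P$ from $N$ if it outputs 1 on every cube contained in $P$ and 0 on every cube contained in $N$. Separation implies fulfillment. It also covers rules that follow from several instances together but were never presented.

By induction on the nodes, a network that outputs $c\in\{0,1\}$ on a cube outputs $c$ on each point of the cube. The network is *hazard-free* if the converse holds. Thus a hazard-free network for a function $f$ is one that separates $f^{-1}(1)$ from $f^{-1}(0)$.

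Throughout, $n$ is sufficiently large and all implied constants are absolute.

## 3. Convergence with Few Nodes

Let $r$ be the largest odd integer not exceeding $\log n-1$, and put

$$b=\lceil2\log\log n\rceil,\qquad k=\lfloor\log(n/\log n)\rfloor,\qquad \eta=\frac{3\log r}{\sqrt r}.$$

Divide the variables into *blocks* $W_1,\dots,W_b$ of $r$ variables each, a set $Z$ of $k$ variables, and the set $Y$ of remaining variables. A cube is *wide in $W_i$* if it has more than $r/2$ unspecified variables in $W_i$. It is *narrow* if it is wide in no block.

Lemma 1 turns branching programs into networks. Lemmas 2 and 3 show that wide cubes need few nodes. Lemmas 4 and 5 treat narrow cubes. Theorem 1 joins the two parts, and Theorems 2 and 3 concern incremental learning.

A *program* is a directed acyclic graph with one source. Each inner vertex tests a variable and has a 0-successor and a 1-successor, and no path tests a variable twice. Each point determines a path from the source to a sink.

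**Lemma 1:**

Consider a program with $L$ inner vertices and paths of length at most $h$. Attach a network $H_s$ to each sink $s$. These networks may share nodes and may read any of the variables. By adding $4L$ nodes, and at most $3h$ to the depth, one obtains a network with the following property. For every cube $\alpha$ and $c\in\{0,1\}$, if $H_s(\alpha)=c$ at every sink $s$ reached by a point of $\alpha$, then the network outputs $c$ on $\alpha$.

**Proof:**

Replace each vertex, testing a variable $X$, by the known four-node switch [5, 6]

$$\bigl(a_0\wedge(X'\vee a_1)\bigr)\vee(X\wedge a_1),$$

where $a_0$ and $a_1$ are the outputs at its two successors. The switch has depth 3. It outputs $a_0$ when $X=0$ and $a_1$ when $X=1$. When $X={?}$ and $a_0=a_1=c$, it outputs $c$.

Call a vertex *live* if the path of some point of $\alpha$ passes through it. We show, by induction from the sinks, that every live vertex outputs $c$. For sinks this is the hypothesis. Consider a live vertex that tests $X$. If $\alpha$ specifies $X$, the corresponding successor is live, and the switch copies its output.

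Otherwise, take a point of $\alpha$ whose path passes through the vertex. Since $X$ is not tested earlier on that path, flipping $X$ gives another point of $\alpha$ whose path passes through the vertex. Both successors are therefore live, and the switch outputs $c$. ∎

Applied to a complete decision tree with constants at its sinks, Lemma 1 gives any function of $j$ variables a hazard-free network of size less than $4\cdot2^j$ and depth at most $3j$. We call it the *tree network* of the function.

Let $\mathcal D$ be the family of subsets of $\{0,1\}^r$ that are unions, possibly empty, of cubes of dimension greater than $r/2$. Counting such unions is the problem of counting SAT functions, studied by Bollobás and Brightwell [1]. We need only a rough estimate, which we prove directly. The use of a random variable order with a Kraft-type inequality is borrowed from Paturi, Pudlák and Zane [10].

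**Lemma 2:**

$|\mathcal D|\le2^{\eta2^r}$.

**Proof:**

Suppose that $\mathcal D$ *shatters* $Q\subseteq\{0,1\}^r$, meaning that every subset of $Q$ equals $D\cap Q$ for some $D\in\mathcal D$. Then each $x\in Q$ lies in a cube $C_x$ of dimension $d_x>r/2$ with $C_x\cap Q=\{x\}$.

Fix an order of the $r$ variables. Let $t_x$ be the length of the longest initial segment of variables that are all unspecified in $C_x$. Let $E_x\subseteq C_x$ be the cube obtained from $x$ by leaving just these $t_x$ variables unspecified. Two cubes whose unspecified variables form initial segments are either nested or disjoint. Each $E_x$ contains no point of $Q$ other than $x$, so the cubes $E_x$ are pairwise disjoint. Hence

$$\sum_{x\in Q}2^{t_x}\le2^r.\tag{1}$$

Now choose the order uniformly at random. For $1\le j\le\sqrt{r/2}$,

$$\Pr[t_x\ge j]=\prod_{i=0}^{j-1}\frac{d_x-i}{r-i}\ge2^{-j}\prod_{i=0}^{j-1}\Bigl(1-\frac{2i}{r}\Bigr)\ge2^{-j}\Bigl(1-\frac{j^2}{r}\Bigr)\ge2^{-j-1}.$$

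Consequently

$$\mathbb E\,2^{t_x}=1+\sum_{j\ge1}2^{j-1}\Pr[t_x\ge j]\ge1+\frac{\lfloor\sqrt{r/2}\rfloor}{4}\ge\frac{\sqrt r}{6}.$$

Taking expectations in (1) gives $|Q|\le d$, where $d=6\cdot2^r/\sqrt r$.

The Sauer–Shelah lemma [12] states that a family of subsets of a $T$-element set that shatters no set of size greater than $d$ has at most $\sum_{i\le d}\binom Ti$ members. For $0<d\le T$, this sum is at most $(eT/d)^d$. With $T=2^r$ we obtain

$$\log|\mathcal D|\le\frac{6\cdot2^r}{\sqrt r}\log\frac{e\sqrt r}{6}\le\eta2^r.\qquad∎$$

**Lemma 3:**

Let $R\subseteq\{0,1\}^n$, and let $R_i$ be the union of all cubes that are contained in $R$ and wide in $W_i$. The indicator functions of $R_i$ and of its complement have hazard-free networks of size $O(\eta2^n/n)$ and depth at most $3n$.

**Proof:**

A *section* is a set of $2^r$ points obtained by fixing all variables outside $W_i$. A cube that is wide in $W_i$ either misses a given section or meets it in a cube of dimension greater than $r/2$. Hence the part of $R_i$ in a section belongs to $\mathcal D$, and it is determined by the part of $R$ in that section.

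Let $j$ be the largest integer with $\eta2^j\le n/2$. Since $\eta\le1$ and $2^r\le n/2$, we have $j\ge r$. Also $2^j\le n^2$. Choose a set $J\supseteq W_i$ of $j$ variables. After the variables outside $J$ are fixed, the indicator of $R_i$ is described by $2^{j-r}$ members of $\mathcal D$. By Lemma 2, at most $2^{\eta2^j}\le2^{n/2}$ functions have such a description. Build the tree networks of all of them, using at most $4n^22^{n/2}$ nodes.

Take the complete decision tree on the variables outside $J$, and attach the appropriate tree network to each sink. If the indicator of $R_i$ equals $c$ throughout a cube $\alpha$, then so does the function at each sink reached by a point of $\alpha$. By Lemma 1, the resulting network is hazard-free. Its switches use fewer than $4\cdot2^{n-j}\le16\eta2^n/n$ nodes, and its depth is at most $3n$.

For the complement, exchange the constants 0 and 1 in the tree networks. ∎

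The next lemma is a standard covering argument for partial functions (compare [11, 14]).

**Lemma 4:**

There is a prefix-free set of binary codewords $u$, each naming a function $g_u:\{0,1\}^k\to\{0,1\}$, such that every partial function defined on exactly $s$ points of $\{0,1\}^k$ is extended by some $g_u$ with $|u|=s+2k+2$. The code can be constructed in time $2^{O(2^k)}$.

**Proof:**

Fix $s$ with $0\le s\le2^k$. A random total function extends a given partial function on $s$ points with probability $2^{-s}$. So, for any collection of such partial functions, some total function extends at least a $2^{-s}$ fraction of them.

Choose $2^{s+k+1}$ total functions greedily by exhaustive search, allowing repetitions. The number of partial functions on $s$ points left without an extension is at most $3^{2^k}e^{-2^{k+1}}<1$. Name each chosen function by writing $s$ in $k+1$ bits, followed by its position in the list in $s+k+1$ bits. The first field determines the length of the word, so the code is prefix-free. ∎

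**Lemma 5:**

Let $P$ and $N$ be disjoint, with $M=|P|+|N|$. There is a network $G$ that outputs 1 on every narrow cube contained in $P$ and 0 on every narrow cube contained in $N$. Its size is at most $M/n+O(2^n/(n\log n))$, and its depth is at most $3n+O(br)$.

**Proof:**

Write a point as $(y,w,z)$, according to its values on $Y$, on the blocks, and on $Z$. Call two strings in $\{0,1\}^{br}$ *equivalent* if in each block they are either equal or complementary. Each equivalence class has $2^b$ members, which we order lexicographically.

Let $T_w$ be the set of strings in $\{0,1\}^{br}$ that agree with $w$ on a majority of every block. We use two facts.

- **(a)** If $w$ and $\tilde w$ are distinct and equivalent, then $T_w$ and $T_{\tilde w}$ are disjoint. This holds because $w$ and $\tilde w$ are complementary in some block.
- **(b)** If a narrow cube has a point with block part $w$, then all its points have block part in $T_w$. This holds because $r$ is odd, so the cube specifies a majority of every block.

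For each pair $(y,w)$, consider the partial function of $z$ that is 1 when $(y,w,z)\in P$ and 0 when $(y,w,z)\in N$. Let $u(y,w)$ be the first codeword that Lemma 4 provides for it. Each codeword has length at most $\lambda=2^k+2k+2$, and

$$\sum_{y,w}|u(y,w)|=M+(2k+2)2^{n-k}.\tag{2}$$

Put $\ell=n-2br-k-\lceil2\log n\rceil$. Since $2^k\le n/\log n$ and $br=O(\log n\log\log n)$, we have $\ell-\lambda=n-O(n/\log n)$. The network has three parts.

*The library.* A *run* is a nonempty list $w^1,\dots,w^t$ of consecutive members of an equivalence class, together with codewords $u^1,\dots,u^t$ of total length at most $\ell$. The function of the run, on block part $v$ and $Z$-part $z$, is

$$H(v,z)=\begin{cases}g_{u^j}(z)&\text{if }v\in T_{w^j}\text{ for some }j,\\0&\text{otherwise.}\end{cases}$$

It is well defined by (a). The code is prefix-free, so a run is determined by $w^1$ and the concatenation of its codewords. There are therefore fewer than $2^{br+\ell+1}$ runs. The library consists of the tree networks of all their functions. Its size is at most

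$$2^{br+\ell+1}\cdot4\cdot2^{br+k}\le8\cdot2^n/n^2.$$

*The OR trees.* For each $y$ and each class $K$, give every $w\in K$ the codeword $u(y,w)$. Cut $K$ from left to right into runs, making each run as long as possible. Let $H_{y,K}$ be a balanced OR of the corresponding library outputs. This tree has depth at most $b$, and it has one node fewer than there are runs.

Every run except the last has total codeword length greater than $\ell-\lambda$. By (2), the number of nodes in all the OR trees together is at most

$$\frac{M+(2k+2)2^{n-k}}{\ell-\lambda}=\frac Mn+O\!\left(\frac{2^n}{n\log n}\right).$$

Here we used $M\le2^n$ and $2^k\ge n/(2\log n)$.

*The switches.* We build a program that takes $(y,w,z)$ to a sink $(y,K)$, where $K$ is the class of $w$. Start with a complete decision tree on $Y$. For $i=1,\dots,b$, attach to each current sink a complete decision tree on $W_i$, and within that tree merge each pair of leaves that belong to complementary strings. No path tests a variable twice. Since $|Y|+b(r-1)=n-k-b$, the number of inner vertices is at most

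$$2^{|Y|}+2\sum_{i=1}^b2^{|Y|+i(r-1)}=O(2^{n-k-b})=O\!\left(\frac{2^n}{n\log n}\right).$$

Attach $H_{y,K}$ to the sink $(y,K)$, and let $G$ be the network given by Lemma 1. The three size estimates add up to the stated bound. The depth is at most $3(n-k)+b+3(br+k)$.

*Correctness.* Let $\alpha$ be a narrow cube contained in $P$ or in $N$, and let $c$ be 1 or 0 accordingly. Consider a sink $(y,K)$ reached by a point $(y,w,z_0)$ of $\alpha$.

Let $(\tilde y,v,z)$ be any point of $\alpha$. By (b), $v\in T_w$. A cube is a product set, so $(y,w,z)$ also lies in $\alpha$, and therefore $g_{u(y,w)}(z)=c$. It follows that, among the runs used at this sink, the one containing $w$ has a function equal to $c$ throughout $\alpha$. By (a), the functions of the other runs are 0 throughout $\alpha$.

The library networks are hazard-free, so they output these same values on the cube $\alpha$ itself. Hence $H_{y,K}(\alpha)=c$. This holds at every sink reached by a point of $\alpha$, and Lemma 1 gives $G(\alpha)=c$. ∎

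**Theorem 1:**

Let $P,N\subseteq\{0,1\}^n$ be disjoint, with $M=|P|+|N|$. There is a network that separates $P$ from $N$, has depth at most $3n+O(\log n\log\log n)$, and has size at most

$$\frac Mn+O\!\left(\varepsilon_n\frac{2^n}{n}\right).$$

Only input variables are inverted in this network. It can be constructed deterministically from $P$ and $N$ in time $2^{O(n)}$.

**Proof:**

Define $P_i$ and $N_i$ as in Lemma 3. Let $A$ be a balanced OR of the hazard-free networks for $P_1,\dots,P_b$. Let $B$ be a balanced AND of the hazard-free networks for the complements of $N_1,\dots,N_b$. With $G$ from Lemma 5, put

$$F=A\vee(B\wedge G).$$

Let $\alpha$ be a cube contained in $P$. It misses every $N_i$, so $B(\alpha)=1$. If $\alpha$ is wide in some $W_i$, then $\alpha\subseteq P_i$ and $A(\alpha)=1$. Otherwise $G(\alpha)=1$. In both cases $F(\alpha)=1$.

Let $\alpha$ be a cube contained in $N$. It misses every $P_i$, so $A(\alpha)=0$. If $\alpha$ is wide in some $W_i$, then $\alpha\subseteq N_i$ and $B(\alpha)=0$. Otherwise $G(\alpha)=0$. In both cases $F(\alpha)=0$.

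The networks $A$ and $B$ use $O(b\eta2^n/n)$ nodes, and $b\eta=O(\varepsilon_n)$. Their depth is at most $3n+\lceil\log b\rceil$. Together with Lemma 5, this gives the size and depth bounds.

Inversions occur only in switches, where they are applied to variables. Finally, $2^r$ and $2^k$ are at most $n$. The family $\mathcal D$, the code, the sets $P_i$ and $N_i$, and all the tree networks can therefore be listed in time $2^{O(n)}$. ∎

We now turn to learning. Like AA1, we resolve a conflict in favor of the newer instance. Presenting a positive instance $\alpha$ then replaces $(P,N)$ by $(P\cup\alpha,\,N\setminus\alpha)$, and a negative instance acts symmetrically.

**Theorem 2:**

Suppose that an instance of dimension $d$ is presented. The network of Theorem 1 for the old pair $(P,N)$ can be turned into the network for the new pair by changing $O(2^d\log^2n)$ nodes and connections.

**Proof:**

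It suffices to consider a change in the status of one point $(y,w,z)$. The switches, the library and the tree networks of Lemma 3 do not depend on $P$ and $N$. They were counted in full, whether used or not.

In each of the $2b$ networks from Lemma 3, only one section is affected, so at most one sink must be reattached. In $G$, only the codeword $u(y,w)$ can change. Hence only one OR tree must be replaced, and it has fewer than $2^b=O(\log^2n)$ nodes. Each sink feeds a bounded number of switch inputs, and the bound follows. ∎

For small instance sets, a network of exponential size is wasteful. There we use the classical device of sharing short conjunctions.

**Lemma 6:**

A consistent set of $m\ge1$ instances is fulfilled by a network of size $O(nm/\log(m+1))$ and depth $O(\log(nm))$. The network can be constructed in time polynomial in $n$ and $m$.

**Proof:**

Take the OR of the conjunctions of the positive instances. On a positive instance, its own conjunction is 1. On a negative instance, consistency gives each conjunction a literal of value 0. So this network fulfills the set.

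Let $h=\max\{1,\lfloor\frac12\log_3m\rfloor\}$. Since $m\le3^n$, we have $h\le n$. Split the variables into $\lceil n/h\rceil$ groups of at most $h$ variables. In each group, compute all of the at most $3^h$ conjunctions, using at most $h3^h=O(m)$ nodes. Each positive instance then needs at most $\lceil n/h\rceil$ further nodes. The total is $O(nm/h)$, and balanced trees give the depth bound. ∎

**Theorem 3:**

There is a deterministic learner with the following guarantee. After each update that leaves a consistent set of $m\ge1$ instances covering $M$ points, it produces a fulfilling network in time polynomial in $n$ and $m$. The network has depth $O(\log(nm))$ and size at most

$$\min\left\{O\!\left(\frac{nm}{\log(m+1)}\right),\ \frac Mn+O\!\left(\varepsilon_n\frac{2^n}{n}\right)\right\}.$$

**Proof:**

The learner stores the current instance set. If $m\le2^n/n^3$, it uses Lemma 6. The size is then $O(2^n/n^2)$, so both bounds hold.

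Otherwise $2^n<n^3m$. Time $2^{O(n)}$ is then polynomial in $n$ and $m$, and $n=O(\log(nm))$. The learner lists $P$ and $N$, builds the networks of Lemma 6 and Theorem 1, and keeps the smaller one. ∎

## 4. Lower Bounds

Lemma 7 and Theorem 4 are Shannon's counting argument [13], given here for the present node model. Together with Theorem 1 they determine the leading constant. Theorem 5 treats the bound in terms of $m$.

**Lemma 7:**

Networks with at most $s$ nodes compute at most $2^{5s+2}(s+n+2)^{s+1}$ Boolean functions.

**Proof:**

Discard the nodes that do not feed the output, and suppose that $t\ge1$ nodes remain. Traverse the network depth first from the output. Record one bit for the type of each node. For each of the $2t$ connections, record whether it is inverted and whether it leads to an unvisited node.

Exactly $t-1$ connections lead to unvisited nodes. For each of the other $t+1$, record the variable, constant or visited node to which it leads. Allowing for an inverted output, there are at most $2^{5t+1}(t+n+2)^{t+1}$ descriptions. This bound also holds for $t=0$. Summing over $t\le s$ proves the lemma. ∎

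**Theorem 4:**

For $n\le M\le2^n$, some consistent set of $M$ fully specified instances is fulfilled by no network with fewer than $\lfloor M/n\rfloor$ nodes.

**Proof:**

Fix $M$ points and put $s=\lfloor M/n\rfloor-1$. For large $n$ we have $s+n+2\le2^{n-5}$. By Lemma 7, networks with at most $s$ nodes compute at most $2^{n(s+1)-3}<2^M$ functions. Hence they miss one of the $2^M$ assignments of polarities to the points. ∎

**Corollary:**

The maximum, over all Boolean functions of $n$ variables, of the size of a smallest hazard-free network is $(1+O(\varepsilon_n))2^n/n$. This remains true if only input variables may be inverted, and also if inverters are counted as gates.

**Proof:**

Apply Theorems 1 and 4 with $M=2^n$. The network of Theorem 1 needs at most $n$ inverters. ∎

**Theorem 5:**

For $n\le m\le2^{n/2}$, some consistent set of at most $m$ instances requires $\Omega(nm/\log m)$ nodes.

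**Proof:**

Put $q=\lfloor n/4\rfloor$ and $t=\lfloor m/(2q)\rfloor$. Name $2q$ of the variables $U_1,\dots,U_q,V_1,\dots,V_q$. Choose $t$ distinct assignments to the other variables, called *addresses*. This is possible because $t\le2^{n/2}\le2^{n-2q}$.

For each address $a$, choose a $q\times q$ Boolean matrix $R^a$. Form the following $2q$ instances, all of which specify the address $a$.

- The positive instance $(a,i)$ sets $U_i=1$, and sets $V_j=1$ for each $j$ with $R^a_{ij}=0$.
- The negative instance $(a,j)$ sets $V_j=0$, and sets $U_i=0$ for each $i$ with $R^a_{ij}=1$.

All other variables are unspecified. Instances with different addresses are disjoint. The positive instance $(a,i)$ and the negative instance $(a,j)$ conflict at $U_i$ if $R^a_{ij}=1$, and at $V_j$ otherwise. So the set is consistent.

Consider two different choices of matrices, $R$ and $S$. Exchanging their names if necessary, we have $R^a_{ij}=1$ and $S^a_{ij}=0$ for some $a,i,j$. The positive instance $(a,i)$ of $R$ and the negative instance $(a,j)$ of $S$ could conflict only at $U_i$ or $V_j$. The first leaves $V_j$ unspecified and the second leaves $U_i$ unspecified, so they have a common point. Networks that fulfill the two sets must differ at that point.

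Thus $2^{tq^2}$ different functions are needed, where $tq^2\ge mq/4$. Suppose that $s$ nodes always suffice. If $s>nm$, the bound holds. Otherwise $s\le m^2$, and Lemma 7 gives $mq/4=O((s+1)\log m)$. ∎

## 5. Discussion

### Inconsistency

The bounds depend only on the current instance set, and not on the order of presentation or on earlier deletions. Theorem 3 can therefore be used with AA1's preprocessing or with any other method of restoring consistency. Its time bound covers the construction of the network from the resulting set.

### Complexity

The cost of general rules depends on what is held fixed. If a constant fraction of the inputs is covered, Theorems 1 and 4 show that general rules leave even the leading constant of the worst-case size unchanged. If the number of instances is fixed, Theorem 5 shows that they can force $\Omega(n/\log m)$ nodes per instance.

These are worst-case statements. The network built for a particular instance set need not be the smallest one for that set. The learner uses AA1's nodes and its notion of fulfillment, but it replaces the distributed selection and combination of nodes by a central construction. We do not claim that AA1 itself attains these bounds.

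### Generalization

The network of Theorem 1 gives the correct definite output on every rule entailed by the instance set. We make no claim about its accuracy on points outside $P\cup N$.

### Extensions

The error term $\varepsilon_n$ decreases slowly, so the result is an asymptotic one. Its dominant contribution comes from the wide cubes in Lemma 3. We leave open the true second-order term, as well as the leading constant when $M=O(\varepsilon_n2^n)$.

## 6. Summary

The convergence theorem for AA1 guarantees a fulfilling network for every consistent instance set. This paper shows that $M/n+o(2^n/n)$ nodes always suffice, with polynomial update time and depth $O(\log(nm))$, and that $\lfloor M/n\rfloor$ nodes can be necessary. As a consequence, the worst-case size of hazard-free circuits is asymptotic to $2^n/n$, the same as for unrestricted circuits. For $n\le m\le2^{n/2}$, the worst-case size needed for $m$ instances is $\Theta(nm/\log m)$.
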